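# No Fixed Linear Rule Synchronizes Large Two-Dimensional Sensor Networks by Blind One-Sided Timestamp Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-hierarchical clock synchronization, each node repeatedly contacts a random neighbor and corrects only its own clock. This paper asks whether one rule of this kind can remove both drifts and offsets, whatever the network size, when an exchange measures only the offset. The answer is negative for every linear time-invariant rule that has finitely many registers, is the same at all nodes, and is blind to the neighbor's identity. With Poisson exchanges and uniformly chosen neighbors, each such rule fails to converge in mean square on every sufficiently large deployment in the plane with bounded density and radio range. Unless the rule fails on all networks beyond a fixed radius, its error on these deployments grows exponentially at a rate independent of their size. For vertex-transitive networks with link probabilities bounded below, the result is exact: one rule can serve a family of networks if and only if their Green functions are bounded. In particular, a fixed rule works on all three-dimensional tori.

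**Index Terms:** clock synchronization, wireless sensor networks, randomized gossip, mean-square stability, fundamental limits

## I. Introduction

The clocks in a sensor network differ in their readings (offsets) and in their rates (drifts). A non-hierarchical synchronization protocol aims to remove both differences without a root node, a spanning tree, or knowledge of the topology. Ideally, the same small program is installed on every node and keeps working as the network grows.

Brown, Klein, and Wang [1] proposed such a program. A node contacts a random neighbor and moves its own clock toward the neighbor's, as in asymmetric gossip [2]. They analyze drift and offset compensation separately, assume that pairwise drift estimates are available, and leave simultaneous compensation open. They also suggest that the measurements can come from either the physical layer or MAC-layer timestamps. These two sources are not equivalent. A carrier frequency measurement reveals a drift at once, whereas a brief timestamp exchange reveals only an offset.

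Drift can be recovered from timestamps by storing past readings for each neighbor [3], [4]. Proportional-integral (PI) protocols avoid these tables by feeding the measured offset into the clock rate [5]–[8]. Carli, D'Elia, and Zampieri [6] analyzed PI control under asymmetric gossip on the complete graph. Bolognani, Carli, Lovisari, and Zampieri [7] proved, under mild connectivity conditions, that the gains can be tuned to a given network to obtain mean-square synchronization, and they computed feasible ranges. PISync [8] adapts its gains online and stresses the practical value of being blind to neighbor identities. These results leave open whether a better fixed rule, perhaps with filters or additional exchanged variables, would make tuning unnecessary.

Several limitations of local feedback are known. Additive noise causes a dimension-dependent loss of accuracy under static and dynamic controllers [9], [10], but those systems remain stable. Standard consensus with fixed gains can lose stability as a network grows if the order is at least three, or if the order is two and the graph is directed [11]. A redesigned controller removes that fragility [12]. The mechanism closest to ours appears in the work of Allegra, Bamieh, Mitra, and Sire [13]. For a first-order lattice model with multiplicative noise that does not conserve the average, they find a zero stability margin in low dimensions.

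This paper proves a loss of stability that no redesign within the class of fixed, linear, blind, one-sided timestamp protocols can remove. The network is static and undirected, the measurements are exact, and the nodes may keep and exchange any finite number of registers. The random choice of neighbor suffices to cause failure on every large deployment of bounded density and range in one or two dimensions. A converse for the PI rule shows that the obstruction is exactly the Green function for vertex-transitive networks with link probabilities bounded below. Direct drift measurements remove the obstruction, so the physical-layer and timestamp versions of the approach in [1] scale differently.

Section II gives the model. Section III defines the protocols and states the theorems. Section IV evaluates the PI threshold on several topologies, and Section V concludes. All proofs are in the Appendices.

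*Notation:* $e_1,e_2$ are the first two coordinate vectors of $\mathbb R^m$, and $\delta_i$ is the $i$th coordinate vector of $\mathbb R^N$. The network state equal to $\xi$ at node $i$ and zero elsewhere is $\delta_i\otimes\xi$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. System Model

A *network* on $N\ge2$ nodes is an irreducible stochastic matrix $P=(p_{ij})$ that is reversible with respect to its stationary distribution: $\pi_ip_{ij}=\pi_jp_{ji}$. Node $i$ contacts node $j$ at the points of a Poisson process of rate $p_{ij}$, and these processes are independent. Choosing a uniformly random neighbor in a connected undirected graph is one example. Idle wake-ups, $p_{ii}>0$, are allowed.

Let $d(i,j)$ be the hop distance. The *radius* is $\min_i\max_jd(i,j)$. In a *$p$-network*, every positive off-diagonal entry of $P$ is at least $p$. Degrees are then at most $1/p$, so the radius tends to infinity with $N$.

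A *$(p,\rho)$-deployment* is a $p$-network such that
$$
\pi_i\le\rho\,\pi_j,\qquad \#\{k:d(i,k)\le r\}\le\rho r^2
\quad\text{for all }i,j\text{ and }r\ge1. \tag{1}
$$
Consider any connected network in the plane with links of length at most one, a bounded number of nodes per unit square, and uniformly chosen neighbors. It satisfies (1), with $p$ and $\rho$ depending only on the density bound. Paths, rings, and two-dimensional tori also satisfy (1).

Write $\langle x,y\rangle=\sum_i\pi_ix_iy_i$, with norm $\|\cdot\|_\pi$. The Laplacian $L=I-P$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2$ and orthonormal eigenvectors $\phi_a$. The spectral measure $\nu_i$ is the probability measure with mass $\pi_i\phi_a(i)^2$ at $\lambda_a$. Define
$$
g_i=\int_{\lambda>0}\frac{d\nu_i}{\lambda},\qquad
g_i(\eta)=\int_{\lambda\ge\eta}\frac{d\nu_i}{\lambda}.
$$
Thus $g_i=\int_0^\infty([e^{-tL}]_{ii}-\pi_i)\,dt$ is the Green function of the random walk at node $i$, and $g_i(\eta)=g_i$ for $0<\eta\le\lambda_2$.

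### A. Reference Time and Local Time

At reference time $t$, the clock of node $i$ reads $t+\Delta_i(t)$. Its drift $\beta_i$ is its rate error, so a free-running clock obeys $\dot\Delta_i=\beta_i$. No node knows $t$, $\Delta_i$, or $\beta_i$. An exchange is instantaneous and gives the initiator $i$ the exact value of $\Delta_j-\Delta_i$, with propagation delay removed by two-way timestamping as in [1].

## III. Non-Hierarchical Synchronization From Timestamps

### A. Simultaneous Drift and Offset Compensation

Node $i$ has state $z_i=(\Delta_i,\beta_i,w_i)\in\mathbb R^m$, where $w_i$ holds $m-2\ge0$ real registers. A linear rule consists of three $m\times m$ matrices, the same at every node:
$$
\begin{aligned}
\dot z_i&=Az_i &&\text{between exchanges},\\
z_i&\leftarrow z_i+Hz_i+G(z_j-z_i) &&\text{when $i$ contacts $j$}.
\end{aligned}\tag{2}
$$
The rule is *one-sided* because only the initiator updates. It is *blind* because the matrices do not depend on $j$. We call it a *timestamp protocol* if
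$$
Ae_1=He_1=0,\qquad Ae_2=e_1,\qquad He_2=Ge_2=0. \tag{3}
$$
The first condition says that offsets are seen only through $\Delta_j-\Delta_i$. The others say that a drift cannot be read and acts only by advancing the offset.

Nothing else is restricted. A node may filter its registers, receive all of its partner's registers, and make arbitrary linear corrections to its offset and drift. The simplest example is the PI rule, with gains $\mu,\alpha>0$:
$$
(\Delta_i,\beta_i)\leftarrow(\Delta_i,\beta_i)+(\mu,\alpha)(\Delta_j-\Delta_i). \tag{4}
$$

### B. Convergence Analysis

We measure the mean squared offset between neighbors,
$$
D(z)=\sum_{i,j}\pi_ip_{ij}(\Delta_i-\Delta_j)^2=2\langle\Delta,L\Delta\rangle .
$$
This is at most the all-pairs offset metric of [1], so our lower bounds hold for that metric too. A protocol *synchronizes* a network if $\mathrm E\,D(z(t))\to0$ for all initial offsets and drifts, with the registers starting at zero.

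**Theorem 1 (General Divergence).** *Every timestamp protocol of dimension $m$ satisfies at least one of the following.*

*(a) It synchronizes no network of radius at least $m+1$.*

*(b) For every $p>0$ there are $K,c>0$ with this property. Suppose a $p$-network has radius at least $m+1$ and $\min_jg_j(\eta)\ge K$ for some $\eta>0$. Then a unit drift at any one node, $z(0)=\delta_i\otimes e_2$, gives*
$$
\int_0^T\mathrm E\,D(z(t))\,dt\ \ge\ c\,\pi_i\,2^{T/(\eta^{-2}+m+1)}
\qquad\text{for all }T\ge m. \tag{5}
$$

The proof is in Appendix B. Its main consequence concerns networks in one or two dimensions.

**Theorem 2 (Failure on Large Deployments).** *Fix a timestamp protocol and constants $p,\rho$. There is an $N_0$ such that the protocol synchronizes no $(p,\rho)$-deployment with $N\ge N_0$.*

*Suppose also that the protocol synchronizes at least one network of radius at least $m+1$. Then $N_0$ and constants $a,b,c,\gamma>0$ can be chosen so that the following holds on every $(p,\rho)$-deployment with $N\ge N_0$. If the initial drifts are independent standard Gaussians and the offsets and registers start at zero, then*
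$$
\int_0^T\mathrm E\,D(z(t))\,dt\ge c\,e^{\gamma T}\qquad\text{for all }T\ge m, \tag{6}
$$
$$
\Pr\Big\{\sup_{t\le a\log N}D(z(t))\ge N^b\Big\}\ge1-N^{-1/2}. \tag{7}
$$

The proof is in Appendix C. By (7), the growth occurs in typical runs and is not only an effect of rare events. Free-running clocks would have expected error $O(\log^2N)$ at the same time.

The next theorem supplies a converse.

**Theorem 3 (PI Threshold).** *Let $\theta_i=\mu-\mu^2(1-\pi_i)-\alpha g_i$. If $\theta_i>0$ for all $i$, rule (4) synchronizes the network, and the pairwise drifts also tend to zero in mean square. If $\theta_i\le0$ for all $i$, it does not synchronize the network. On a vertex-transitive network, where every $g_i$ equals $g=\frac1N\sum_{a\ge2}\lambda_a^{-1}$, it therefore synchronizes if and only if*
$$
\alpha g<\mu\Big(1-\frac{N-1}{N}\mu\Big). \tag{8}
$$

**Corollary 1.** *Fix $p>0$. A family of vertex-transitive $p$-networks can be synchronized by a single timestamp protocol if and only if $g$ is bounded on the family. In that case a PI rule suffices.*

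Both are proved in Appendix D. The right side of (8) is positive exactly when $\mu<N/(N-1)$ and is largest at $\mu=N/(2(N-1))$. These are the stepsize bound and the optimal stepsize found in [1] for the complete graph.

### C. Discussion

The following heuristic explains the Green function. Suppose the offsets vary across the network. A blind node cannot tell whether a change in its measurement comes from drift or from contacting a different neighbor, so it makes spurious rate corrections.

In a mode with small eigenvalue $\lambda$, a unit rate error produces an offset of squared amplitude about $1/\lambda$, lasting for a time about $1/\lambda$. The squared differences between neighbors are $\lambda$ times the squared amplitude. The mode therefore generates new spurious corrections of total variance about $1/\lambda$, and summing over modes gives $g_i$. Appendix B shows that no choice of registers breaks this feedback loop.

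The next theorem shows that the obstruction depends both on timestamp-only measurement and on one-sided updating.

**Theorem 4 (Drift Measurements and Two-Sided Updates).**

*(i) Suppose each exchange also measures $\beta_j-\beta_i$, and the initiator performs both updates of [1]:*
$$
(\Delta_i,\beta_i)\leftarrow(\Delta_i,\beta_i)+\mu(\Delta_j-\Delta_i,\ \beta_j-\beta_i).
$$
*For every $0<\mu\le1$, this rule synchronizes every network.*

*(ii) Let $P$ be a symmetric $p$-network, and let both partners apply (4) simultaneously. The network synchronizes if $\alpha<4p\mu(1-\mu)$.*

*(iii) In the setting of (ii), with any positive gains, suppose the responder's update is lost independently with probability $\varepsilon$. The network does not synchronize if $\varepsilon\alpha\min_ig_i\ge4\mu$.*

The proof is in Appendix D. Part (iii) shows that any fixed loss rate restores the obstruction for the two-sided PI rule.

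Theorem 2 also constrains smooth nonlinear rules. Consider a time-invariant $C^1$ rule with an equilibrium at $z=0$ whose linearization is a timestamp protocol. This covers multiplicative rate corrections and filters run in local time, since products such as $\beta_iw_i$ are of second order. Suppose $\mathrm E\,D(z(t))\le Ce^{-ct}\|z(0)\|^2$ for all small initial offsets and drifts. Scaling the initial state to zero and applying Fatou's lemma gives the same bound for the linearization. Such a bound is therefore impossible on large deployments.

## IV. Numerical Results

The values in this section are evaluations of (8), not simulations. For $\mu=1/2$, the critical gain is $\alpha^*=(N+1)/(4Ng)$.

### A. Equiprobable Pairs and Rings

The complete graph has $g=(N-1)^2/N^2$, and the ring has $g=(N^2-1)/(6N)$.

| Topology | $\alpha^*$ | $N=10$ | $N=100$ | $N=1000$ |
|---|---|---|---|---|
| Complete graph | $\dfrac{N(N+1)}{4(N-1)^2}$ | 0.340 | 0.258 | 0.251 |
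| Ring | $\dfrac{3}{2(N-1)}$ | 0.167 | 0.0152 | 0.00150 |

For example, $\alpha=0.01$ synchronizes a ring exactly when $N\le150$. An analysis of the mean misses this threshold. Each nonconstant mode of the mean has characteristic polynomial $s^2+\mu\lambda s+\alpha\lambda$, which is stable for all positive gains.

### B. Two- and Three-Dimensional Tori

Classical random walk asymptotics give $g\sim(\log N)/\pi$ on the square torus, so $\alpha^*\sim\pi/(4\log N)$. Every fixed gain eventually fails, although a small gain postpones the failure to a very large size. On the cubic torus, $g$ tends to Watson's constant $1.516\ldots$, so $\alpha^*$ tends to about $0.165$.

## V. Conclusions and Extensions

Under reversible Poisson gossip, no fixed, finite-dimensional, linear, blind, one-sided timestamp protocol synchronizes large deployments satisfying (1). A design for arbitrarily large deployments must drop one of these properties. Measuring drift at the physical layer is one way to do so.

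The impossibility results do not cover adaptive or time-varying gains, neighbor tables, or nonreversible networks. Questions left open include: (i) almost-sure behavior as $t\to\infty$ on a fixed network, (ii) an exact criterion for families that are not vertex-transitive, and (iii) the best convergence rate attainable with time-varying gains that do not depend on the network.

## Appendix A: Properties of the Spectral Measures

For any function $F$ we have $\langle\delta_i,F(L)\delta_i\rangle=\pi_i\int F\,d\nu_i$.

**Lemma 1.** *On a $p$-network of radius at least $m+1$, every real polynomial $q$ of degree less than $m$ satisfies*
$$
\int\lambda(2-\lambda)q(\lambda)^2\,d\nu_i\ge c\,q(0)^2
$$
*at every node $i$, with $c$ depending only on $m$ and $p$.*

*Proof.* Write $u(\lambda)=\lambda(2-\lambda)q(\lambda)=\sum_{n\le m+1}u_n\lambda^n$ and $\sigma^2=\int u^2d\nu_i$. Since $0\le\lambda(2-\lambda)\le1$, the left side is at least $\sigma^2$. Also $\|u(L)\delta_i\|_\pi^2=\pi_i\sigma^2$.

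For $n\le m+1$, choose a node $k$ at distance $n$ from $i$. Reversibility gives $\pi_k\ge p^n\pi_i$, so $|[u(L)]_{ki}|\le p^{-n/2}\sigma$. The quantity $|[L^l]_{ki}|$ is zero for $l<n$, at least $p^n$ for $l=n$, and at most $2^l$ for every $l$. Hence
$$
p^n|u_n|\le p^{-n/2}\sigma+\sum_{l>n}2^l|u_l|.
$$
Downward induction gives $|u_n|\le C\sigma$ for all $n$. Finally, $u_1=2q(0)$. ∎

**Lemma 2.** *Given $p,\rho,K$, there are $\eta>0$ and $N_0$ such that every $(p,\rho)$-deployment with $N\ge N_0$ has $\min_ig_i(\eta)\ge K$.*

*Proof.* We use standard energy estimates for random walks [14]. Constants depend only on $p$ and $\rho$. For $s>0$, the Cauchy–Schwarz inequality gives
$$
\Gamma_i(s):=\int\frac{d\nu_i}{\lambda+s}
=\max_{h\ne0}\frac{\pi_ih_i^2}{\langle h,Lh\rangle+s\|h\|_\pi^2}.
$$
Here $\langle h,Lh\rangle$ is the sum of $\pi_kp_{kl}(h_k-h_l)^2$ over the edges $\{k,l\}$.

For a lower bound, let $R=s^{-1/2}\ge2$ and take
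$$
h_k=\max\{0,\ 1-\log(1+d(i,k))/\log R\}.
$$
Summing over dyadic shells with (1) gives
$$
\langle h,Lh\rangle\le\frac{\rho\pi_i}{\log^2R}\sum_{k:\,1+d(i,k)<R}\frac1{(1+d(i,k))^2}\le\frac{C\pi_i}{\log R},
$$
$$
s\|h\|_\pi^2\le\frac{C\pi_i}{\log^2R}\sum_{n\ge0}4^{-n}(n+1)^2 .
$$
Thus $\Gamma_i(s)\ge c\log(1/s)$.

For an upper bound, fix $\eta\le1/16$. When $N$ is large, there is a simple path of $n=\lceil\eta^{-1/2}\rceil$ nodes starting at $i$. Comparing $h_i$ with each value on the path and averaging gives, for every $h$,
$$
h_i^2\le\frac2n\sum_{\text{path nodes}}h_k^2+2n\sum_{\text{path edges}}(h_k-h_l)^2 .
$$
Hence $\Gamma_i(\eta)\le C\eta^{-1/2}$, and so $\nu_i([0,\eta))\le2\eta\,\Gamma_i(\eta)\le C\sqrt\eta$. Therefore
$$
g_i(\eta)\ge\Gamma_i(\sqrt\eta)-\frac{\nu_i([0,\eta))}{\sqrt\eta}\ge c\log(1/\eta)-C.
$$
Choose $\eta$ first and then $N_0$. ∎

## Appendix B: Proof of Theorem 1

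Treating second moments as a feedback loop around the mean dynamics is a standard method; see [15]. The task here is to bound the loop gain from below for an arbitrary protocol. Constants depend only on the protocol and $p$ unless stated otherwise. All networks in this appendix have radius at least $m+1$. Put
$$
M=A+H,\qquad M_\lambda=M-\lambda G,\qquad\Phi_\lambda(t)=e^{tM_\lambda}.
$$
By (3), $Me_1=0$, $Me_2=e_1$, and $Ge_2=0$.

### Step 1: A renewal inequality

Let $B_{ij}z=\delta_i\otimes(Hz_i+G(z_j-z_i))$ be the jump when $i$ contacts $j$. The mean state $\bar z(t)$ evolves by the matrix $\mathcal M=I\otimes M-L\otimes G$. Thus, if $z=\sum_a\phi_a\otimes\hat z_a$, then
$$
\bar z(t)=\sum_a\phi_a\otimes\Phi_{\lambda_a}(t)\hat z_a .
$$
The second moment $\Sigma=\mathrm E\,z(t)z(t)^\top$ satisfies
$$
\dot\Sigma=\mathcal M\Sigma+\Sigma\mathcal M^\top+\sum_{i,j}p_{ij}B_{ij}\Sigma B_{ij}^\top. \tag{9}
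$$

Define $J_T(z)=\int_0^T\mathrm E\,D(z(t))\,dt$ for $z(0)=z$. This is a positive semidefinite quadratic form in $z$, nondecreasing in $T$. By (9), $\mathrm E\,D(z(t))$ is a finite sum of polynomials times exponentials, so it is integrable if it tends to zero. Synchronization therefore requires $\sup_TJ_T(z)<\infty$ for every $z$ with zero registers.

Duhamel's formula for (9), integrated in time, gives
$$
J_T(z)=\int_0^T\Big[D(\bar z(t))+\sum_{i,j}p_{ij}J_{T-t}(B_{ij}\bar z(t))\Big]dt .
$$
For fixed $i$, subtract from $B_{ij}\bar z$ its average over $j$ with weights $p_{ij}$. This cannot increase the average of a positive semidefinite form. Writing $(P\bar z)_i=\sum_jp_{ij}\bar z_j$, we obtain
$$
J_{T+S}(z)\ge\int_0^S\Big[D(\bar z)+\sum_{i,j}p_{ij}J_T\big(\delta_i\otimes G(\bar z_j-(P\bar z)_i)\big)\Big]dt. \tag{10}
$$

### Step 2: Lower bounds common to all nodes

Call a subspace *invariant* if both $M$ and $G$ preserve it. Let $V$ be the smallest invariant subspace containing $e_2$. A quadratic form $Q$ on $V$, possibly indefinite, is a *$T$-floor* if
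$$
J_T(\delta_i\otimes\xi)\ge\pi_iQ(\xi)\qquad\text{for all }i\text{ and all }\xi\in V.
$$
An average of floors is a floor at the largest of their horizons.

For any quadratic form $Q$ and any $V$-valued $y=\sum_a\phi_a\otimes\hat y_a$,
$$
\begin{aligned}
\sum_{i,j}\pi_ip_{ij}Q(y_j-(Py)_i)
&=\sum_j\pi_jQ(y_j)-\sum_i\pi_iQ((Py)_i)\\
&=\sum_a\lambda_a(2-\lambda_a)Q(\hat y_a).
\end{aligned}
$$
If $Q$ is a $T$-floor and $z$ is $V$-valued, (10) therefore gives
$$
J_{T+S}(z)\ge\sum_a\int_0^S\Big[2\lambda_a(e_1^\top\Phi_{\lambda_a}(t)\hat z_a)^2+\lambda_a(2-\lambda_a)Q(G\Phi_{\lambda_a}(t)\hat z_a)\Big]dt. \tag{11}
$$
For $z=\delta_i\otimes\xi$ we have $\hat z_a=\pi_i\phi_a(i)\xi$. Using $2\lambda\ge\lambda(2-\lambda)$, we get
$$
\frac{J_{T+S}(\delta_i\otimes\xi)}{\pi_i}\ge\int\lambda(2-\lambda)\int_0^S\Big[(e_1^\top\Phi_\lambda(t)\xi)^2+Q(G\Phi_\lambda(t)\xi)\Big]dt\,d\nu_i. \tag{12}
$$

We next show that there is a $c_0>0$ such that every positive semidefinite form $F$ on $V$ satisfies
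$$
\int\lambda(2-\lambda)\int_0^1F(\Phi_\lambda(t)\xi)\,dt\,d\nu_i\ge c_0\sum_{k=0}^{m-1}F(M^k\xi). \tag{13}
$$
It suffices to treat $F(\xi)=(v\xi)^2$ for a row vector $v$. The function $y(t)=v\Phi_\lambda(t)\xi$ solves the order-$m$ differential equation given by the characteristic polynomial of $M_\lambda$. Compactness in $\lambda\in[0,2]$ and in the normalized initial data gives
$$
\int_0^1y^2dt\ge c\sum_{k<m}y^{(k)}(0)^2=c\sum_{k<m}(vM_\lambda^k\xi)^2 .
$$
Applying Lemma 1 to each polynomial $vM_\lambda^k\xi$ proves (13).

Define $(\mathcal SF)(\xi)=\sum_{k<m}F(GM^k\xi)$. By (12) and (13), if $F\ge0$ is a $T$-floor, then $c_0\mathcal SF$ is a $(T+1)$-floor.

### Step 3: Reduction to an irreducible protocol

Let $F_0(\xi)=\sum_{k<m}(e_1^\top M^k\xi)^2$. Taking $Q=0$ and $T=0$ in (12) shows that $c_0F_0$ is a $1$-floor. Hence
$$
Q_0=\frac1m\sum_{r=0}^{m-1}c_0^{r+1}\mathcal S^rF_0
$$
is an $m$-floor.

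If $Q_0(\xi)=0$, then $e_1^\top X\xi=0$ for every product $X$ of fewer than $m$ factors from $\{M,G\}$. The same then holds for all products. Indeed, the common kernels for products of length at most $n$ decrease strictly with $n$ until they stabilize. The kernel of $Q_0$ is therefore $V_0$, the largest invariant subspace of $V$ orthogonal to $e_1$. This subspace is proper because $e_1=Me_2\in V$.

Choose a maximal proper invariant subspace $V_1$ of $V$ containing $V_0$, and set $U=V/V_1$. This choice depends only on the protocol. The maps $M$ and $G$ act on $U$, whose only invariant subspaces are $0$ and $U$. Fix a Euclidean norm $\|\cdot\|_U$, and regard it also as a seminorm on $V$. Since $\ker Q_0\subseteq V_1$,
$$
\kappa_0\|\cdot\|_U^2\ \text{ is an $m$-floor for some constant }\kappa_0>0. \tag{14}
$$
Also $\|e_2\|_U>0$, because $e_2$ generates $V$.

*Suppose first that $e_1\in V_1$.* We prove (a). Here $Me_2=Ge_2=0$ in $U$, so $\|\Phi_\lambda(t)e_2\|_U$ is a positive constant. Take any network of radius at least $m+1$; it is a $p$-network for some $p$. Put $\lambda=\lambda_2$. Since $\operatorname{tr}L\le N$ and $N\ge3$, we have $0<\lambda<2$. Consider the form
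$$
F(\xi)=\int_0^1\big[(e_1^\top\Phi_\lambda(t)\xi)^2+Q_0(G\Phi_\lambda(t)\xi)\big]dt .
$$
If $F(\xi)=0$, the span $Y$ of this trajectory is orthogonal to $e_1$, is preserved by $M_\lambda$, and satisfies $GY\subseteq V_0$. Then $Y+V_0$ is invariant and orthogonal to $e_1$, so $\xi\in V_0$. Hence $F\ge c\|\cdot\|_U^2$, with $c$ depending on the network.

Apply (11) with $Q=Q_0$ to $z=\phi_2\otimes e_2$, which has zero registers. Every unit time interval contributes at least a fixed positive amount. Thus $J_T(z)\to\infty$, and (a) holds.

*From now on suppose that $e_1\notin V_1$, and work on $U$.* Then $Me_2=e_1\ne0$ and $Me_1=0$. Moreover $G\ne0$, since otherwise $\mathbb Re_1$ would be a proper nonzero invariant subspace.

For each $\lambda$, the subspace $\bigcap_{k\ge0}\ker(GM_\lambda^k)$ is invariant and proper, hence zero. By compactness, $\int_0^1\|G\Phi_\lambda(t)\xi\|_U^2dt\ge c_1\|\xi\|_U^2$ uniformly for $\lambda\in[0,2]$. Integrating along a trajectory gives
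$$
\int_0^{S+1}\|G\Phi_\lambda(t)\xi\|_U^2\,dt\ge c_1\int_0^S\|\Phi_\lambda(t)\xi\|_U^2\,dt. \tag{15}
$$

### Step 4: Slow modes have a large response

**Lemma 3.** *There are complex linear functionals $\ell_\lambda$ on $U$ that converge, as $\lambda\downarrow0$, to a left eigenvector $\ell\ne0$ of $M$, and that satisfy*
$$
\int_0^{\lambda^{-2}}\|\Phi_\lambda(t)\xi\|_U^2\,dt\ge\lambda^{-2}|\ell_\lambda\xi|^2 \tag{16}
$$
*for all $\xi\in U$ and all sufficiently small $\lambda>0$.*

*Proof.* A matrix is Hurwitz if all its eigenvalues have negative real part. By the Routh–Hurwitz criterion, this property of $M_\lambda$ is determined by the signs of finitely many polynomials in $\lambda$. It therefore holds either for all small $\lambda>0$ or for none.

*Case 1: $M_\lambda$ is not Hurwitz for small $\lambda$.* Consider the triples $(\lambda,s,v)$ with $\lambda>0$, $\operatorname{Re}s\ge0$, $\|v\|=1$, and $vM_\lambda=sv$. They form a semialgebraic set with a limit point at which $\lambda=0$. The curve selection lemma [16] states that every point in the closure of a semialgebraic set is the endpoint of a continuous curve otherwise lying in the set.

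For each small $\lambda$, let $\ell_\lambda$ be the vector $v$ at the first point of this curve with that value of $\lambda$. These vectors converge to a unit left eigenvector of $M$. Since
$$
\|\Phi_\lambda(t)\xi\|_U\ge|e^{st}\ell_\lambda\xi|\ge|\ell_\lambda\xi|,
$$
inequality (16) follows.

*Case 2: $M_\lambda$ is Hurwitz for small $\lambda$.* Let $\Pi_\lambda$ be the spectral projection of $M_\lambda$ for the eigenvalues that approach the imaginary axis as $\lambda\to0$. It is real. It is also analytic near $\lambda=0$, being an integral of the resolvent over a fixed contour.

The sum of these eigenvalues is $\operatorname{tr}(M_\lambda\Pi_\lambda)$, whose real part is $O(\lambda)$. All of their real parts are negative, so each such eigenvalue $s$ satisfies
$$
-C\lambda\le\operatorname{Re}s<0. \tag{17}
$$
Put $u(t)=\Phi_\lambda(t)\Pi_\lambda\xi$. We show first that $u$ becomes large and then that it stays large on average.

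Since $M$ has a Jordan block of size at least two at zero, there are real row vectors with $v_1M=v_0\ne0$ and $v_0M=0$. Then
$$
\frac d{dt}v_0u=-\lambda v_0Gu,\qquad\frac d{dt}v_1u=v_0u-\lambda v_1Gu .
$$
Integrating both equations up to $\tau=\lambda^{-1/2}$ gives
$$
\tau|v_0u(0)|\le C(1+\lambda\tau+\lambda\tau^2)\max_{t\le\tau}\|u(t)\|_U .
$$
Hence there is a $t_0\le\lambda^{-1/2}$ with
$$
\|u(t_0)\|_U^2\ge c\lambda^{-1}(v_0\Pi_\lambda\xi)^2. \tag{18}
$$

For persistence we use the device behind Turán's power sum inequalities [17]. For $0\le h\le1/\lambda$, let $B$ be the restriction of $\Phi_\lambda(h)$ to the range of $\Pi_\lambda$, which has dimension $n\le m$. By (17), the eigenvalues of $B^{-1}$ are bounded uniformly in $h$ and $\lambda$. The Cayley–Hamilton identity for $B^{-1}$, multiplied by $B^n$, gives $I=\sum_{k=1}^nb_kB^k$ with $|b_k|\le C$. Thus
$$
\|u(t_0)\|_U^2\le C\sum_{k=1}^n\|u(t_0+kh)\|_U^2 .
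$$
Integrate over $h\in[0,1/\lambda]$. Using (18) and $u(t)=\Pi_\lambda\Phi_\lambda(t)\xi$, we get
$$
c\lambda^{-2}(v_0\Pi_\lambda\xi)^2\le\int_0^{(m+1)/\lambda}\|\Phi_\lambda(t)\xi\|_U^2\,dt .
$$
For small $\lambda$ this implies (16) with $\ell_\lambda=\sqrt c\,v_0\Pi_\lambda$. The limit is $\sqrt c\,v_0\Pi_0=\sqrt c\,v_0$. ∎

### Step 5: Doubling the floor

Let $F_\ell(\xi)=|\ell\xi|^2$. We have $\ell G\ne0$. Otherwise the proper subspace $\ker\ell\subset U$ would be invariant and would contain the nonzero range of $G$.

The common kernel of the functionals $\ell GX$, over all products $X$ of $M$ and $G$, is therefore invariant and proper, hence zero. As in Step 3, products of length less than $m$ suffice. So there is a $c_2>0$ with
$$
\frac1m\sum_{r=1}^mc_0^r\,\mathcal S^rF_\ell\ge2c_2\|\cdot\|_U^2. \tag{19}
$$

We now fix the remaining constants, in this order.

1. Choose $C_0$ with $\int_0^1\|G\Phi_\lambda(t)\xi\|_U^2dt\le C_0\|\xi\|_U^2$ for all $\lambda\in[0,2]$.
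2. Choose $\epsilon>0$ with $\frac\epsilon m\sum_{r=1}^mC_0^r\le c_2$.
3. Choose $\lambda_0\in(0,1]$ so that, for $0<\lambda\le\lambda_0$, both (16) and $|\ell_\lambda\xi|^2\ge F_\ell(\xi)-\epsilon\|\xi\|_U^2$ hold.
4. Set $K'=2/(c_1c_2)$ and $K=K'+1/\lambda_0$.

Suppose $\min_ig_i(\eta)\ge K$. Then $\int_{[\eta,\lambda_0]}\lambda^{-1}d\nu_i\ge K'$ at every node.

Let $\kappa\|\cdot\|_U^2$ be a $T$-floor with $\kappa>0$, and put $T'=T+\eta^{-2}+1$. By (12), (15), and (16),
$$
\frac{J_{T'}(\delta_i\otimes\xi)}{\pi_i}
\ge\kappa c_1\int_{[\eta,\lambda_0]}\frac{|\ell_\lambda\xi|^2}{\lambda}\,d\nu_i
\ge\kappa c_1K'\big(F_\ell(\xi)-\epsilon\|\xi\|_U^2\big).
$$
The last inequality is trivial when its right side is negative. The form on the right is thus a $T'$-floor.

Now apply (12) repeatedly with $S=1$. Bound the positive term by (13) and the negative term by the definition of $C_0$. For each $r\ge1$, the form
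$$
\kappa c_1K'\big(c_0^r\mathcal S^rF_\ell-\epsilon C_0^r\|\cdot\|_U^2\big)
$$
is a $(T'+r)$-floor. By (19), the average over $r=1,\dots,m$ is at least $\kappa c_1K'c_2\|\cdot\|_U^2=2\kappa\|\cdot\|_U^2$.

The floor therefore doubles whenever the horizon increases by $\eta^{-2}+m+1$. Starting from (14) and evaluating at $\xi=e_2$ proves (5). ∎

## Appendix C: Proof of Theorem 2

Constants depend only on the protocol, $p$, and $\rho$. Large deployments have radius at least $m+1$. If alternative (a) of Theorem 1 holds, the first assertion follows and the hypothesis of the second fails.

Otherwise (b) holds. Lemma 2 supplies one $\eta$ for which (5) holds on all large deployments, which proves the first assertion. For independent standard Gaussian drifts, the variable $X_T=\int_0^TD(z(t))\,dt$ has mean $\sum_iJ_T(\delta_i\otimes e_2)$. Summing (5) over $i$ gives (6).

To prove (7), write $D(z(t))=\sum_i\pi_iY_i$, where $Y_i=\sum_jp_{ij}(\Delta_i(t)-\Delta_j(t))^2$. For $r\ge1$, let $Y_i^r$ be the same quantity when only exchanges with both endpoints within distance $r$ of $i$ are performed.

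Each node updates at rate at most one. In the full system and in each truncated system, therefore,
$$
\frac d{dt}\mathrm E\|z_k\|^8\le C\max_l\mathrm E\|z_l\|^8 .
$$
Grönwall's inequality bounds the fourth moments of $Y_i$ and $Y_i^r$ by $Ce^{Ct}$.

Suppose $Y_i\ne Y_i^r$, and trace the discrepancy backward to an omitted exchange. This produces a chain of $r$ exchanges $(k_0,k_1),\dots,(k_{r-1},k_r)$ at decreasing times in $[0,t]$, with $d(i,k_0)\le1$. The expected number of such chains from a given $k_0$ is
$$
t^r/r!\le\exp(e^4t-4r).
$$
Since degrees are bounded, Hölder's inequality gives
$$
\big(\mathrm E(Y_i-Y_i^r)^2\big)^{1/2}\le Ce^{Ct-r}.
$$
The variables $Y_i^r$ and $Y_k^r$ are independent when $d(i,k)>2r$. Hence
$$
|\operatorname{Cov}(Y_i,Y_k)|\le Ce^{Ct-d(i,k)/2}.
$$

By (1), $\pi_i\le\rho/N$ and $\sum_ke^{-d(i,k)/2}\le C$. It follows that $\operatorname{Var}D(z(t))\le Ce^{Ct}/N$, and so $\operatorname{Var}X_T\le C_1e^{C_1T}/N$ for some $C_1$.

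Take $T=a\log N$ with $a=1/(4C_1)$. For large $N$, Chebyshev's inequality and (6) give $X_T\ge\frac c2N^{a\gamma}$ with probability at least $1-CN^{-3/4}$. Since $\sup_{t\le T}D(z(t))\ge X_T/T$, inequality (7) holds with $b=a\gamma/2$ once $N_0$ is large enough. ∎

## Appendix D: Proofs of Theorem 3, Corollary 1, and Theorem 4

Write $\tilde x=x-\langle x,\mathbf 1\rangle\mathbf 1$. Let $L^+$ vanish on constants and invert $L$ on their orthogonal complement. Then
$$
\|\tilde\delta_i\|_\pi^2=\pi_i(1-\pi_i),\qquad\langle\delta_i,L^+\delta_i\rangle=\pi_ig_i. \tag{20}
$$
As in (9), the expected rate of change of a quadratic form has two parts. One is its derivative along the mean dynamics. The other is the sum of its values on the possible jumps, weighted by their rates.

*Proof of Theorem 3.* Let
$$
W=\|\tilde\Delta\|_\pi^2+\alpha^{-1}\langle\beta,L^+\beta\rangle .
$$
The mean dynamics are $\dot\Delta=\beta-\mu L\Delta$ and $\dot\beta=-\alpha L\Delta$. Along them the cross terms cancel, leaving $\dot W=-\mu D$. Adding the jumps by means of (20) gives
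$$
\frac d{dt}\mathrm E\,W=-\sum_{i,j}\pi_ip_{ij}\,\theta_i\,\mathrm E(\Delta_i-\Delta_j)^2. \tag{21}
$$

If $D(\bar z(t))=0$ on $[0,1]$, then $\tilde\Delta=\tilde\beta=0$ initially. Hence $W(z)\le C\int_0^1D(\bar z(t))\,dt\le CJ_1(z)$, where $C$ may depend on the network. By the Markov property,
$$
\mathrm E\,W(z(t))\le C\int_t^{t+1}\mathrm E\,D(z(s))\,ds. \tag{22}
$$
Since also $D\le CW$, synchronization is equivalent to $\mathrm E\,W\to0$ for all initial states.

If every $\theta_i$ is positive, (21) shows that $\mathrm E\,D$ is integrable, and (22) gives $\mathrm E\,W\to0$. If every $\theta_i$ is nonpositive, $\mathrm E\,W$ is nondecreasing, so synchronization fails. On a vertex-transitive network, $\pi_i=1/N$ and the $\theta_i$ coincide, which gives (8). ∎

*Proof of Corollary 1.* If $g\le\bar g$ on the family, take $\mu=1/2$ and $\alpha=1/(4\bar g)$ in (8).

Suppose instead that $g$ is unbounded. The $p$-networks of radius at most $m$ have bounded size, so by compactness their Green functions are bounded. The family therefore contains networks of radius at least $m+1$ with arbitrarily large $g$. Theorem 1, with $\eta=\lambda_2$, shows that each timestamp protocol fails on one of them. ∎

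*Proof of Theorem 4.* For (i), the same computation gives
$$
\frac d{dt}\mathrm E\|\tilde\beta\|_\pi^2
=-\sum_{i,j}\pi_ip_{ij}\big[\mu-\mu^2(1-\pi_i)\big]\mathrm E(\beta_i-\beta_j)^2
\le-\sigma\,\mathrm E\|\tilde\beta\|_\pi^2
$$
for some $\sigma>0$ depending on the network and $\mu$. The offsets obey the same inequality with the extra term
$$
2\,\mathrm E\langle\tilde\Delta,\tilde\beta\rangle\le\tfrac\sigma2\,\mathrm E\|\tilde\Delta\|_\pi^2+\tfrac2\sigma\,\mathrm E\|\tilde\beta\|_\pi^2 .
$$
Both quantities therefore decay exponentially.

For (ii) and (iii), put $k=2-\varepsilon$, with $\varepsilon=0$ in (ii). The mean dynamics are those of (4) with gains $k\mu$ and $k\alpha$. For
$$
W=\|\tilde\Delta\|_\pi^2+(k\alpha)^{-1}\langle\beta,L^+\beta\rangle,
$$
inequality (22) still holds, and (21) holds with $\theta_i$ replaced by
$$
\theta_{ij}=k\mu-\varepsilon\Big[\mu^2(1-\pi_i)+\frac{\alpha g_i}k\Big]-(1-\varepsilon)\Big[2\mu^2+\frac{\alpha R_{ij}}k\Big].
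$$
Here $R_{ij}=(\delta_i-\delta_j)^\top L^+(\delta_i-\delta_j)$ is the effective resistance for conductances $p_{ij}$. It is at most $1/p$ on every edge.

In (ii), $\theta_{ij}\ge2\mu(1-\mu)-\alpha/(2p)>0$ on every edge. In (iii), $\theta_{ij}\le k\mu-4\mu/k\le0$. The conclusions follow as in the proof of Theorem 3. ∎
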